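# On the Price of Heterogeneity in Coded Distributed Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coded distributed computing with $K\ge3$ nodes that have unequal storage sizes and equal shares of the output functions. The *price of heterogeneity* is the amount by which the minimum communication load exceeds that of a homogeneous cluster with the same total storage. We prove a new information-theoretic converse and obtain three results from it. First, we give a closed-form lower bound on the price. It identifies exactly when the price is zero, and it is tight on an explicit full-dimensional set of moderately unbalanced clusters between any two consecutive replication levels up to $K-1$. Second, we determine the price within absolute constant factors for arbitrary storage sizes, provided that the average node stores at most half of the files. Third, we show that the known permutation bound is not tight for any odd $K\ge15$.

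## I. Introduction

In frameworks such as MapReduce [1], a large part of the running time goes into exchanging intermediate values. Coded Distributed Computing (CDC) [2] trades storage for this traffic: if every file is mapped at $r$ suitably chosen nodes, one coded transmission can serve $r$ nodes. For identical nodes, the resulting load is optimal.

Kiamari, Wang and Avestimehr [3] asked for the minimum load when the storage sizes differ. They solved the case $K=3$ and left the optimum for $K>3$ open. Their seven regimes have a short summary. With $N$ files, total storage $M$ and smallest storage $M_1$, the minimum load is the homogeneous load plus
$$\tfrac12\,(M-N-2M_1)^+ .$$
Thus imbalance is free up to a threshold, and has an explicit price beyond it. We ask how far this description extends to larger clusters.

The closest work is that of Ibrahim, Zewail and Yener [4], on the corresponding device-to-device caching problem. They showed that the homogeneous load is achievable when $(K-1)M_1\ge M-N$. They also characterized the load for $M\le2N$ and for $M\ge(K-1)N$. For the remaining clusters they gave an achievable linear program and a converse linear program, and observed numerically that the two agree. The same observation is made in [5] for systems with a server. These converses average acyclic index coding bounds [6] over permutations of the nodes.

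Our converse orders the *subsets* of nodes instead. It shows that the threshold of [4] is necessary as well as sufficient. Together with two constructions, it gives the exact load on an explicit region beyond the threshold, and the order of the price whenever $M\le KN/2$. It also shows that the numerical agreement in [4], [5] fails for larger $K$.

Several other works are related. The counting bounds of [2], [7], once optimized over the allocation, depend only on the total storage and so cannot detect the price. The constant-factor results of [8], [9] adapt the function assignment to the storage and concern the whole load, which can be arbitrarily larger than the price. Prescribed allocations are studied in [10]. Our schemes belong to the XOR class of [5]. They use the idea of piggybacking between weak and strong receivers, which appears in [11], [12].

## II. System Model and Main Results

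We use the model of [3] and write $[k]=\{1,\dots,k\}$. Node $k\in[K]$ stores $M_k=m_kN$ of the $N$ files, and each file is stored somewhere. The $m_k$ are rational, with
$$0\le m_1\le\dots\le m_K\le1,\qquad r\triangleq\sum_k m_k\ge1 .$$
The output functions are divided equally among the nodes. Let $V_{k,i}$ collect the intermediate values that node $k$ needs from file $i$. The $V_{k,i}$ are independent uniform strings of $T$ bits.

**Map Phase:** Each node computes $V_{1,i},\dots,V_{K,i}$ for every file $i$ that it stores.

**Shuffle Phase:** Node $k$ broadcasts a message $X_k$, which is an arbitrary function of its computed values.

**Reduce Phase:** Node $k$ recovers $V_{k,1},\dots,V_{k,N}$ from the messages and its computed values.

The load $L$ is the total message length divided by $NT$, which is the load of [3] divided by $N$. Its infimum over $N$, $T$, file allocations and codes is $L^*$.

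Let $\lambda$ interpolate $1/x$ linearly between consecutive positive integers:
$$\lambda(x)=\frac{2p+1-x}{p(p+1)},\qquad p\le x\le p+1 .$$
A homogeneous cluster has minimum load $L_{\rm hom}=K\lambda(r)-1$ [2]. The price of heterogeneity is
$$\Delta\triangleq L^*-L_{\rm hom}.$$

### A. Main Results

Define
$$e_k\triangleq\sum_{j>k}(m_j-m_k)-(1-m_k).$$
In particular, $e_1=r-1-(K-1)m_1$. Since $e_k-e_{k+1}=(K-k-1)(m_{k+1}-m_k)$, we have
$$e_1\ge\dots\ge e_{K-1}=e_K=m_K-1 .$$

**Theorem 1:** Let $K\ge3$, and let $p\in[K-1]$ satisfy $p\le r\le p+1$. Then
$$\Delta\ \ge\ \frac1{p(p+1)}\sum_{k=1}^K e_k^+ . \tag{1}$$
Equality holds if $e_1\le0$. It also holds if $p\le K-2$ and
$$p+p\,e_1\ \le\ r\ \le\ p+1-(p-1)e_1 . \tag{2}$$
In particular, $\Delta=0$ if and only if $(K-1)M_1\ge M-N$.

*Proof:* See Section III for the schemes and Section IV for the lower bound. ∎

*Remark 1:* The equality cases $e_1\le0$ and $p=1$ are Theorems 4 and 5 of [4]. For each $2\le p\le K-2$, condition (2) adds a full-dimensional region of positive price. For example, the storage fractions $(0.33,0.36,0.5,0.6,0.71)$ give $r=2.5$, $e_1=0.18$ and $e_2=0.09$, so $L^*=13/12+0.045$.

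To treat arbitrary imbalance, put $r_k\triangleq1+(K-1)m_k$, and define
$$\Lambda\triangleq\frac1{r^2}\sum_k(r-r_k)^+,\qquad \varepsilon_k(s)\triangleq\Big(1-\frac{r_k}{s}\Big)^+,$$
$$F(s)\triangleq\frac Ks-\frac Kr+\sum_k\varepsilon_k(s)^2,\qquad \Psi\triangleq\Lambda+\min_{1\le s\le r}F(s).$$

**Theorem 2:** Every cluster satisfies $\Delta\ge\Psi/130$. There is an absolute constant $C$ such that every cluster with $r\le K/2$ satisfies $\Delta\le C\Psi$.

*Proof:* See Section V. ∎

*Remark 2:* Suppose that $r\le K/2$, $r_1=(1-\varepsilon)r<r$, and $r_k\ge r$ for $k>1$. Then $\Psi=\varepsilon/r+\varepsilon^2$. The cost of one weak node is therefore linear in its shortfall up to $\varepsilon\approx1/r$, and quadratic afterwards. The constant $C$ in our proof is very large, and we have not optimized it.

*Remark 3:* The upper bound needs some restriction on $r$. Take $r=K-1$ and a single weak node with $0<e_1\le1$. The cut-set bound $L^*\ge1-m_1$ gives $\Delta\ge e_1/r$, whereas $\Psi\le2e_1/r^2$.

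When $m_K=1$, the permutation bound of [5, Theorem 1] is, by linear programming duality,
$$L_{\rm perm}=\min_S\max_\pi\sum_{i=1}^{K-1}\Pr\big[S\cap\{\pi_1,\dots,\pi_i\}=\emptyset\big].$$
Here $\pi$ ranges over the permutations of $[K-1]$, and $S$ over the random subsets of $[K-1]$ with $\Pr[k\in S]\le m_k$. The bound of [4, Theorem 2] is at most $L_{\rm perm}$, as one sees by choosing node $K$ in its minimum over senders.

**Theorem 3:** For every odd $K\ge15$ there is a cluster with $r=3$ and $m_K=1$ such that $L^*>L_{\rm perm}$. Along these clusters, $\liminf L^*/L_{\rm perm}\ge33/32$. Moreover, for every $\xi>0$ there is a cluster with $m_K=1$, $\Delta>0$ and $L_{\rm perm}-L_{\rm hom}<\xi\Delta$.

*Proof:* See Section VI. ∎

## III. The Achievability of Theorem 1

We begin with an example. Let $(M_1,M_2,M_3,M_4,N)=(1,2,2,3,3)$. Node 1 stores file 1, nodes 2 and 3 store files 2 and 3, and node 4 stores everything. Node 4 sends
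$$V_{2,1}\oplus V_{1,2}\qquad\text{and}\qquad V_{3,1}\oplus V_{1,3}.$$
This gives $L=2/3$. Since $L_{\rm hom}=5/9$, $e_1=2/3$ and $e_2=0$, the bound (1) is met. The example lies outside (2), so that condition is not necessary for equality.

Each XOR here mixes a file stored twice with a file stored three times. In general, node $k$ will receive $e_k^+N$ values in XORs of $p$ terms, although their files are stored $p+1$ times. Each such value costs an extra $1/p-1/(p+1)$, which explains (1).

### A. Reduction to a Server

Put $n=K-1$. Consider a server that stores every file, and $n$ clients with storage fractions at most $\mu_1,\dots,\mu_n$. A *server scheme* consists of the following.

- For each $S\subseteq[n]$, there is a batch containing a fraction $a_S$ of the files, stored by exactly the clients in $S$.
- For each $U\subseteq[n]$, there is an XOR of size $x_U$.
- Each client $j$ splits its values from each batch $S\not\ni j$ into pieces. It assigns each piece to a set $U$ with $j\in U\subseteq S\cup\{j\}$, and assigns at most $x_U$ in total to $U$.

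For each $U$, the server adds the zero-padded contributions of the members of $U$. Every member can cancel the contributions of the others.

Let $R(\mu)$ be the least possible value of $\sum_Ux_U$. It is the value of a linear program, and it is convex, symmetric and nonincreasing in $\mu$. For rational $\mu$ it is attained with a finite $N$. The scheme of [13], with time sharing, gives
$$R\Big(\frac{s-1}n,\dots,\frac{s-1}n\Big)\le K\lambda(s)-1,\qquad 1\le s\le K. \tag{3}$$

Letting the nodes take turns as the server is a known device [4], [8]. We need the following form of it.

**Lemma 1:** Let $\ell$ be the number of positive $e_k$, and set
$$h=\frac{\sum_{j>\ell}m_j-1}{K-\ell-1},\qquad \mu=(m_1,\dots,m_\ell,h,\dots,h)\in\mathbb R^n .$$
Then $L^*\le R(\mu)$. Moreover, $\mu$ is nondecreasing, its sum is $r-1$, and $\sum_{i<j}(\mu_j-\mu_i)=\sum_ke_k^+$.

*Proof:* We have $\ell\le K-2$. For positive $k\in\{\ell,\ell+1\}$, we have $e_k=(K-\ell-1)(h-m_k)$. Hence $0\le h\le m_{\ell+1}$, and $h>m_\ell$ if $\ell\ge1$. Also, $\sum_{j>i}(\mu_j-\mu_i)$ equals $e_i$ for $i\le\ell$ and vanishes otherwise. This proves the assertions about $\mu$.

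If $h=1$, use node $K$ as the server. Otherwise, make node $j>\ell$ the server on a fraction $w_j=(m_j-h)/(1-h)$ of the files. These fractions sum to one. Node $j>\ell$ stores at most $w_j+(1-w_j)h=m_j$, and node $i\le\ell$ stores at most $m_i$. ∎

If $e_1\le0$, Lemma 1 and (3) already give $\Delta\le0$.

### B. Two Storage Sizes

**Lemma 2:** Let $p,q\in[n-1]$. Let $e\ge0$ and $f$ satisfy $pe\le f\le1-(p-1)e$. Suppose that $q$ weak clients have storage $(p-1+f-e)/n$, and that each of the $q'=n-q$ strong clients has $e/q'$ more. Then
$$R\le K\lambda(p+f)-1+\frac{qe}{p(p+1)} .$$

*Proof:* Put
$$k_0=(p-q')^+,\qquad k_1=\min(p,q),\qquad \gamma=\frac{e}{q'\binom{n-2}{p-1}} .$$
Define sequences $\alpha_k$ and $\beta_k$, constant for $k\le k_0$ and for $k\ge k_1$, by $\alpha_{k_1}=\alpha$, $\beta_{k_0}=\beta$ and
$$\alpha_k-\alpha_{k+1}=\gamma(p-k),\qquad \beta_{k+1}-\beta_k=\gamma(q'-p+k+1)\qquad(k_0\le k<k_1).$$
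For a set with $k$ weak members, use the following sizes. All other sizes are zero.

| Cardinality | $p-1$ | $p$ | $p+1$ |
|---|---|---|---|
| Batch size $a_S$ | $\beta_k$ | $\alpha_k$ | $0$ |
| XOR size $x_U$ | $0$ | $\beta_k$ | $\alpha_k$ |

*Choice of $\alpha$ and $\beta$.* For a $p$-set,
$$\alpha_k-\alpha\le\gamma(p-k)(k_1-k)\le\frac{\gamma p}{q}(p-k)(q-k).$$
The product $(p-k)(q-k)$ counts the pairs of a strong member and a weak nonmember. Its sum over all $p$-sets is $qq'\binom{n-2}{p-1}$. So the terms $\alpha_k-\alpha$ sum to at most $pe\le f$.

For a $(p-1)$-set, the inequalities $k\le q$ and $q-k_0\le n-p$ give
$$\beta_k-\beta\le\gamma(q'-p+k+1)(k-k_0)^+\le\frac{\gamma(n-p)}{q}(q'-p+k+1)k .$$
Now count the pairs of a weak member and a strong nonmember. The terms $\beta_k-\beta$ sum to at most
$$\gamma q'(n-p)\binom{n-2}{p-2}=(p-1)e\le1-f.$$
We can therefore choose $\alpha,\beta\ge0$ so that the $p$-batches have total size $f$ and the $(p-1)$-batches have total size $1-f$.

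*Shuffle.* A strong client $j$ assigns each batch $S\not\ni j$ to $S\cup\{j\}$. A weak client $j$ does the same for the $(p-1)$-batches. From a $p$-batch $S$ with $k$ weak members, it assigns $\alpha_{k+1}$ to $S\cup\{j\}$. The remainder has size $\gamma(p-k)$. For each strong $i\in S$, the client *diverts* a piece of size $\gamma$ to $(S\cup\{j\})\setminus\{i\}$.

A $p$-set $U\ni j$ with $k+1$ weak members has $q'-p+k+1$ strong nonmembers. The weak client $j$ therefore assigns to it
$$\beta_k+\gamma(q'-p+k+1)=\beta_{k+1}.$$
Thus every client fills exactly each XOR that contains it. Each weak client diverts $\gamma q'\binom{n-2}{p-1}=e$ in total.

*Storage.* Fix a strong client $i$ and a weak client $j$. The XORs containing both carry equal amounts for the two clients. They carry every value that $i$ lacks and $j$ has. They also carry every value that $j$ lacks and $i$ has, except for diverted pieces of total size $\gamma\binom{n-2}{p-1}=e/q'$. Hence $i$ stores $e/q'$ more than $j$. The total storage is $p-1+f$, so the storage sizes are as stated.

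*Load.* Dividing the amounts delivered by the number of terms in their XORs gives
$$\frac{(n-p)f-qe}{p+1}+\frac{(n-p+1)(1-f)+qe}{p}=K\lambda(p+f)-1+\frac{qe}{p(p+1)}.\qquad∎$$

### C. Any Number of Storage Sizes

Assume $p\le K-2$, $e_1>0$ and (2). Take $\mu$ from Lemma 1. For $q\in[n-1]$, let $\mu^{(q)}$ have $q$ entries $m_1$, followed by $n-q$ entries $m_1+e_1/(n-q)$. Then
$$\mu=\sum_qw_q\mu^{(q)},\qquad w_q=\frac{(n-q)(\mu_{q+1}-\mu_q)}{e_1}\ge0,\qquad\sum_qw_q=1 .$$
Apply Lemma 2 to each $\mu^{(q)}$, with $e=e_1$ and $f=r-p$. Since
$$\sum_qw_q\,q\,e_1=\sum_{i<j}(\mu_j-\mu_i)=\sum_ke_k^+,$$
the convexity of $R$ shows that $\Delta$ is at most the right-hand side of (1).

## IV. Converse of Theorem 1

Fix any allocation and any code on the $K$ nodes. Let $S\subseteq[K]$ be the set of nodes storing a uniformly random file, and let $a_S$ be its distribution. Thus $S\ne\emptyset$ and $\Pr[k\in S]=m_k$. All entropies are divided by $NT$.

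### A. A Bound from an Ordering of the Subsets

The next proof uses the greedy increments of a polymatroid [14], in the spirit of the entropy bounds for index coding in [15]. It also uses the observation of [2] that a node learns nothing from its own message.

**Lemma 3:** List the subsets of $[K]$ with at least two elements in any order $U_1,\dots,U_J$. Let $\varphi_0,\dots,\varphi_K$ be nonnegative functions on these sets, each nonincreasing along the list. Suppose that $\tau\ge0$, that $\varphi_j\ge\varphi_0$ for all $j$, and that
$$\sum_{j\in U}\varphi_j(U)-\varphi_0(U)\le\tau\qquad\text{for every }U. \tag{4}$$
Then
$$\tau L\ge\mathbb E\sum_{j\notin S}\varphi_j(S\cup\{j\}).$$

*Proof:* Let $\mathcal V_i$ consist, for all $j\in U_i$, of the values needed by $j$ from the files stored at exactly $U_i\setminus\{j\}$. These collections are disjoint. Let $\mathcal C_i$ consist of all values outside $\mathcal V_1,\dots,\mathcal V_i$. With $X=(X_1,\dots,X_K)$, put
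$$g_i=I(X;\mathcal V_i\mid\mathcal C_i),\qquad h_{j,i}=I(X_j;\mathcal V_i\mid\mathcal C_i).$$
These numbers are nonnegative. By telescoping,
$$\sum_{l\le i}g_l=H(X\mid\mathcal C_i)\le\sum_jH(X_j\mid\mathcal C_i)=\sum_{l\le i}\sum_jh_{j,l}. \tag{5}$$
The first equality also gives $\sum_lg_l\le L$.

Fix $i$ and $j$, and let $\mathcal G$ be the union of the $\mathcal V_l$ with $l\le i$ and $j\in U_l$. Expand $I(X;\mathcal G\mid\mathcal C_i)$ by the chain rule, in decreasing order of $l$. The term for $\mathcal V_l$ is conditioned on a part of $\mathcal C_l$. Since $\mathcal V_l$ is independent of $\mathcal C_l$, this term is at most $g_l$.

Next, split $\mathcal G$ into the values $\mathcal G'$ that node $j$ computes and the values $\mathcal G''$ that it needs. The pair $(\mathcal G',\mathcal C_i)$ contains everything that node $j$ computes. It therefore determines $X_j$, and together with $X$ it determines $\mathcal G''$. Hence
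$$I(X;\mathcal G\mid\mathcal C_i)=I(X;\mathcal G'\mid\mathcal C_i)+I(X;\mathcal G''\mid\mathcal G',\mathcal C_i)\ge H(X_j\mid\mathcal C_i)+H(\mathcal G'').$$
The two estimates give
$$\sum_{l\le i:\ j\in U_l}\big(g_l-a_{U_l\setminus\{j\}}\big)\ge\sum_{l\le i}h_{j,l}. \tag{6}$$

Set $\varphi_j(U_{J+1})=0$. Multiply (6) by $\varphi_j(U_i)-\varphi_j(U_{i+1})\ge0$, and sum over $i$ and $j$. We obtain
$$\sum_l\sum_{j\in U_l}\varphi_j(U_l)\big(g_l-a_{U_l\setminus\{j\}}\big)\ge\sum_{l,j}\varphi_j(U_l)h_{j,l}\ge\sum_{l,j}\varphi_0(U_l)h_{j,l}\ge\sum_l\varphi_0(U_l)g_l .$$
The last step is (5), summed with the weights $\varphi_0(U_i)-\varphi_0(U_{i+1})$. Rearranging and applying (4) completes the proof. ∎

### B. A Weighted Bound on the Load

**Lemma 4:** Let $p\ge1$ and $0\le\ell<K$ be integers. Let $\omega_1,\dots,\omega_K$ be positive integers, with $\omega_j=1$ for $j>\ell$. Put $W=\sum_j\omega_j$ and $\rho=\sum_j\omega_jm_j$. Then
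$$p(p+1)(L+1)\ge W(2p+1-\rho)+\sum_{i\le\ell}\omega_i\Big[\sum_{j>i}\omega_j(m_j-m_i)-\omega_i(1-m_i)\Big]. \tag{7}$$

*Proof:* Let $A=[\ell]$ and $B=[K]\setminus A$, and write $\omega(U)=\sum_{j\in U}\omega_j$. For each $\tau\in[p]$ we define functions for Lemma 3. We always take $\varphi_j=\varphi_0$ for $j\in B$.

**Case 1: $\omega(U\cap A)\le\tau$.** Put $\varphi_j(U)=\omega_j$ for every $j\in A$. Put $\varphi_0(U)=1$ if $|U\cap B|\le1$, and otherwise put
$$\varphi_0(U)=\min\Big\{1,\frac{\tau-\omega(U\cap A)}{|U\cap B|-1}\Big\}.$$

**Case 2: $\omega(U\cap A)>\tau$.** Let $c\in A$ be the least index with $\omega(U\cap[c])>\tau$. Put $\varphi_j(U)=\omega_j$ for $1\le j<c$, and $\varphi_c(U)=\tau-\omega(U\cap[c-1])<\omega_c$. All other functions, including $\varphi_0$, vanish at $U$.

In both cases, $\varphi_j\ge\varphi_0\ge0$ and (4) holds. List the sets of Case 1 first, by decreasing $\varphi_0$. Then list the sets of Case 2 by decreasing $c$, breaking ties by decreasing $\varphi_c$. Every function is nonincreasing along this list, so Lemma 3 applies. Summing over $\tau$ gives
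$$p(p+1)L\ge\mathbb E\sum_{j\notin S}\Phi_j,\qquad\text{where }\Phi_j=2\sum_{\tau=1}^p\varphi_j(S\cup\{j\}).$$

For integers $w\ge1$ and $x\ge0$,
$$2\sum_{\tau=1}^p\min\{w,(\tau-x)^+\}=2\sum_{i=1}^w(p+1-x-i)^+\ge w(2p+1-2x-w). \tag{8}$$
If $j\in A\setminus S$, then $\varphi_j(S\cup\{j\})=\min\{\omega_j,(\tau-\omega(S\cap[j-1]))^+\}$. So (8) gives
$$\Phi_j\ge\omega_j\big(2p+1-2\omega(S\cap[j-1])-\omega_j\big).$$
If $j\in B\setminus S$, then
$$\Phi_j\ge2p+1-2\omega(S\cap A)-|S\cap B| .$$
When $S\cap B\ne\emptyset$, this is (8) divided by $w=|S\cap B|$. When $S\cap B=\emptyset$, we have $\omega(S)\ge1$, and so $\Phi_j=2(p+1-\omega(S))^+$, which suffices.

Add these bounds over $j\notin S$. A pair $i\in S$, $j\notin S$ contributes $-\omega_i\omega_j$ once if both nodes are in $B$. Otherwise it contributes this amount twice if $i<j$, and not at all if $i>j$. Counting every pair once and then correcting, we get
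$$\sum_{j\notin S}\Phi_j\ge\big(W-\omega(S)\big)\big(2p+1-\omega(S)\big)+\sum_{i\in A}\sum_{j>i}\omega_i\omega_j\big(\mathbf 1_{j\in S}-\mathbf 1_{i\in S}\big)-\sum_{i\in A\setminus S}\omega_i^2 .$$
Since $\omega(S)$ is an integer, $\omega(S)(2p+1-\omega(S))\le p(p+1)$. Taking expectations proves (7). ∎

Now take all weights equal to one, and let $\ell$ be the number of positive $e_k$. Then (7) becomes (1), which completes the proof of Theorem 1.

## V. The Price for General Storage Sizes

This section proves Theorem 2. Put $\kappa(x)=x\lambda(x)-1$, which equals $(x-p)(p+1-x)/(p(p+1))$ on $[p,p+1]$. On this interval, $p(p+1)\ge x^2/2$. Hence, with derivatives taken away from the integers,
$$0\le\kappa(x)\le\tfrac18,\qquad|\kappa'(x)|\le\frac2{x^2},\qquad|\lambda'(x)|\le\frac2{x^2}. \tag{9}$$

### A. A Weighted File Allocation

We choose the holders of a file by a weighted form of sampling without replacement. Weak clients receive large weights, so a file stored at a weak client receives fewer further copies.

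**Lemma 5:** Let $\omega_1\ge\dots\ge\omega_n\ge1$ be powers of two. Put $Z_k=1+\sum_{i\ge k}\omega_i$ and $W=Z_1$. Let $y$ be an integer with
$$1\le y<W-\sum_{k:\ \omega_k>1}\omega_k .$$
Draw $S\subseteq[n]$ by including $k=1,\dots,n$ in turn, with probability
$$\frac{(Y_k-\omega_k)^+}{Z_{k+1}},\qquad\text{where }Y_k=y-\omega(S\cap[k-1]).$$
Then the distribution of $S$ is the allocation of a server scheme with load $W/y-1$.

*Proof:* Draw a second set $U$ by including $k$ with probability $(Y'_k)^+/Z_{k+1}$, where $Y'_k=y-\omega(U\cap[k-1])$.

Both rules define probabilities. The differences $Z_k-Y_k$ and $Z_k-Y'_k$ are unchanged by an inclusion and fall by $\omega_k$ at an exclusion. They therefore exceed $\omega_k$ at every step with $\omega_k>1$, and are positive after these steps. At a step of unit weight, inclusion in $S$ is certain if $Z_k-Y_k=0$, and inclusion in $U$ is certain if $Z_k-Y'_k=1$. Thus $1\le Y_k\le Z_k$ and $Y'_k\le Z_{k+1}$ at every step.

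Set $x_U=(W/y-1)\Pr[U]$. For a prefix $A\subseteq[k-1]$, put
$$P=\Pr\big[S\cap[k-1]=A\big],\qquad Q=\sum_{U\cap[k-1]=A}x_U,\qquad Y=y-\omega(A).$$
We claim that, whenever $P>0$,
$$QY\ge P(Z_k-Y). \tag{10}$$
For $k=1$ this is an equality. Including $k$ multiplies both sides by $(Y-\omega_k)/Z_{k+1}$. Exclusion from $S$ has probability at most $(Z_k-Y)/Z_{k+1}$, and is possible only if $Y\le Z_{k+1}$. It multiplies the left side by $(Z_{k+1}-Y)/Z_{k+1}$ and the right side by at most that factor. This proves (10).

Fix a client $j$ and a prefix $A\subseteq[j-1]$. The batches with prefix $A$ that omit $j$ have total size at most $P(Z_j-Y)/Z_{j+1}$. By (10), this is at most $QY/Z_{j+1}$, which is the total size of the XORs with prefix $A$ that contain $j$. It remains to couple the two continuations so that $U\setminus\{j\}\subseteq S$. The coupling then specifies how client $j$ assigns its pieces.

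At each step $k>j$, use the same uniform random number for both decisions. The gap $Y_k-Y'_k$ starts at $\omega_j$. We show that at step $k$ it is a positive multiple of $\omega_k$.

If this holds, then $Y'_k\le Y_k-\omega_k$, so $k\in U$ implies $k\in S$. The gap changes only when $k\in S\setminus U$, and it then falls by $\omega_k$. This cannot happen when the gap equals $\omega_k$, since the two probabilities are then equal. As $\omega_{k+1}$ divides $\omega_k$, the induction continues. ∎

### B. The Achievability of Theorem 2

**Lemma 6:** Let $1\le s\le K/2$. Let $0\le\delta_k\le s-1$ for $k\in[n]$, with $\sum_k\delta_k\le K/1000$. If $\mu_k=(s-1-\delta_k)/n$, then
$$R(\mu)\le K\lambda(s)-1+\frac{10^4}{s^2}\sum_k(\delta_k+\delta_k^2).$$

*Proof:* Start from (3), delete a fraction $\delta_k/n$ of all files from client $k$, and send all values of the affected files uncoded. The extra load is at most $\sum_k\delta_k$. This settles $s\le100$, so assume that $s>100$ and hence $K>200$.

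The vector of those $\delta_k$ that lie in $(0,1)$ is an average of $0/1$ vectors whose sums exceed its sum by at most one. By convexity, it suffices to bound the extra load by $10^3\Sigma/s^2$ when every $\delta_k$ lies in $\{0\}\cup[1,s-1]$ and
$$\sum_k\delta_k\le\frac K{1000}+1,\qquad\Sigma\triangleq\sum_k\delta_k^2\le\frac{sK}{1000}+1 .$$

*Parameters.* Sort the $\delta_k$ in decreasing order, and let $q$ of them be positive. For $k\le q$, let $\omega_k$ be the power of two in $[8\delta_k,16\delta_k)$. For $k>q$, let $\omega_k=1$. Then $\Omega\triangleq\sum_{k\le q}\omega_k\le0.1K$. Hence $K\le W\le1.1K$, and $Z_{k+1}\ge K-q\ge0.9K$ for $k\le q$. With $\sigma=320\Sigma/K^2$, we have
$$\sum_{k\le q}\frac{\omega_k^2}{Z_{k+1}^2}\le\sigma\le\frac s{2K}.$$
Put $\bar y=(s/K-\sigma)W$, which lies in $[s/2,1.1s]$. Time-share Lemma 5 between $y=\lfloor\bar y\rfloor$ and $y=\lceil\bar y\rceil$, so that $y$ has mean $\bar y$. Both values are admissible, since $1\le y\le1.2s\le0.6K$. The load is $W\lambda(\bar y)-1$.

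*Storage.* Let $\nu_k=\Pr[k\in S]$ and $z_k=\mathbb EY_k/Z_k$, where the time sharing is included in the randomness. We have $\mathbb EY_{k+1}=\mathbb EY_k-\omega_k\nu_k$ and $\nu_k\ge z_k-\omega_k/Z_{k+1}$. Therefore
$$z_{k+1}\le z_k+\omega_k^2/Z_{k+1}^2 .$$
Since $z_1=s/K-\sigma$, it follows that $z_k\le s/K$ for $k\le q+1$.

For $k\le q$, the bound $Y_k\le1.2s$ gives $(Y_k-\omega_k)^+\le Y_k(1-\omega_k/(1.2s))^+$. Also $Z_{k+1}\ge1.8s$. Hence
$$\nu_k\le\frac sK\Big(1+\frac{\omega_k}{1.8s}\Big)\Big(1-\frac{\omega_k}{1.2s}\Big)^+\le\frac{(s-\omega_k/4)^+}K\le\frac{s-1-\delta_k}n .$$
Given $Y_{q+1}$, the remaining steps select a uniform subset of size $Y_{q+1}-1$. So, for $k>q$,
$$\nu_k\le\frac{s(K-q)/K-1}{n-q}\le\frac{s-1}n ,$$
where the last step uses $s\le K$.

*Load.* We have
$$W\lambda(\bar y)-K\lambda(s)=\Big(\frac W{\bar y}-\frac Ks\Big)\big(1+\kappa(\bar y)\big)+\frac Ks\big(\kappa(\bar y)-\kappa(s)\big).$$
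Here $W/\bar y-K/s\le2\sigma K^2/s^2=640\Sigma/s^2$. Also,
$$\frac Ks|\bar y-s|\le\Omega+\frac{352\Sigma}s\le20\Sigma .$$
By (9), the extra load is at most $(720+160)\Sigma/s^2$. ∎

Now let $r\le K/2$, and let $s^*$ minimize $F$. Let $s$ be the largest number in $[1,s^*]$ with $\sum_k(s-r_k)^+\le K/1000$.

We first show that $F(s)\le1001F(s^*)$. Suppose that $s<s^*$. Then $\sum_k\varepsilon_k(s)=K/(1000s)$. Whenever $\varepsilon_k(s)>0$, the number $\varepsilon_k(s^*)$ is at least both $\varepsilon_k(s)$ and $1-s/s^*$. Hence
$$\sum_k\varepsilon_k(s^*)^2\ge\frac1{1000}\Big(\frac Ks-\frac K{s^*}\Big).$$
Since $F(s)\le F(s^*)+K/s-K/s^*$, the claim follows.

Put $\delta_k=(s-r_k)^+$. In Lemma 1 we have $h\ge(r-1)/n$, so the vector $\mu$ there satisfies $\mu_k\ge(s-1-\delta_k)/n$. Lemmas 1 and 6, together with (9), give
$$\Delta\le2\Big(\frac Ks-\frac Kr\Big)+10^4\sum_k\varepsilon_k(s)^2+10^4\sum_k\frac{\delta_k}{s^2}.$$
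If $s\ge r/2$, the last sum is at most $4\Lambda$. Otherwise it is at most $K/(2s)\le K/s-K/r$. Thus $\Delta\le4\cdot10^4(\Lambda+F(s))\le C\Psi$.

### C. Converse of Theorem 2

Here $r$ is unrestricted. Put $\theta=(r-1)/n$ and $D_k=(r-r_k)^+=n(\theta-m_k)^+$. Let $\ell$ be the number of positive $D_k$. Then $\ell<K$, since $m_K\ge r/K\ge\theta$. As $\sum_j(m_j-\theta)=1-\theta$, every $i\le\ell$ satisfies
$$\sum_{j>\ell}(m_j-m_i)-(1-m_i)=\sum_{k\le\ell}(\theta-m_k)+(K-\ell-1)(\theta-m_i)\ge0 . \tag{11}$$
The left side is at most $e_i$. Summing over $i\le\ell$ gives $\sum_ke_k^+\ge\sum_kD_k$. Since $p(p+1)\le2r^2$ in (1), we obtain
$$\Lambda\le2\Delta . \tag{12}$$

Next, let $s$ be the largest number in $[1,r]$ with $s\sum_k\varepsilon_k(s)\le K$, and write $\varepsilon_k=\varepsilon_k(s)$. Apply Lemma 4 with the present $\ell$ and with
$$\omega_k=1+b_k,\qquad b_k=\lfloor r\varepsilon_k/16\rfloor\le D_k/16,\qquad p=\lfloor\rho\rfloor .$$
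By (11), the $i$th bracket in (7) is at least $-b_i$. Since $p(p+1)\ge r^2/2$,
$$\Delta\ge W\lambda(\rho)-K\lambda(r)-\frac2{r^2}\sum_kb_k(b_k+1).$$

If $b_k>0$, then $m_k\le s/K$ and $r-Km_k\ge D_k$. It follows that
$$0\le\rho-r\le\frac r{16},\qquad\frac Kr(\rho-r)\le\sum_kb_k,\qquad\frac W\rho-\frac Kr\ge\frac{\sum_kb_kD_k}{r\rho}.$$
Writing $\lambda(x)=(1+\kappa(x))/x$ and using (9), we get
$$\Delta\ge\frac1{r^2}\sum_k\Big(\frac{16}{17}b_kD_k-2b_k(b_k+2)\Big)\ge\frac1{2r^2}\sum_kb_kD_k .$$
The second step uses $2b_k(b_k+2)\le6b_k^2\le\frac38b_kD_k$.

Put $G=\sum_k\varepsilon_kD_k/r$. Since $b_k\ge r\varepsilon_k/16-1$, we have $\Delta\ge G/32-\Lambda/2$. By (12), $G\le64\Delta$.

Finally, $D_k/r\ge\varepsilon_k$ gives $G\ge\sum_k\varepsilon_k^2$. If $s<r$, then $\sum_k\varepsilon_k=K/s$, and $D_k\ge r-s$ whenever $\varepsilon_k>0$. So $G\ge K/s-K/r$, which also holds when $s=r$. Hence $F(s)\le2G\le128\Delta$. Together with (12), this gives $\Psi\le130\Delta$.

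## VI. Comparison with the Permutation Bound

We now prove Theorem 3. Let $n=2q\ge4$, and let $\eta\in(0,1/2)$ be rational. Take $q$ weak nodes with storage $(1-\eta)/q$, $q$ strong nodes with storage $(1+\eta)/q$, and $m_K=1$. Then $r=3$, and $e_k=2\eta$ for $k\le q$. Theorem 1 with $p=2$ gives
$$L^*\ge\frac{n-2}3+\frac{n\eta}6 . \tag{13}$$

To bound $L_{\rm perm}$, choose $S$ as follows. With probability $1-\eta$, it consists of a uniform weak node and an independent uniform strong node. Otherwise it is a uniform pair of strong nodes. This meets the storage constraints.

Suppose that fractions $z_1$ of the weak nodes and $z_2$ of the strong nodes lie outside $\{\pi_1,\dots,\pi_i\}$. Then $z_1+z_2=2z$, where $z=1-i/n$. The probability that $S$ avoids this prefix is at most
$$(1-\eta)z_1z_2+\eta z_2^2=2(1-\eta)zz_2-(1-2\eta)z_2^2\le\frac{(1-\eta)^2}{1-2\eta}\,z^2 .$$
Summing over $i$ gives
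$$L_{\rm perm}\le\Big(1+\frac{\eta^2}{1-2\eta}\Big)\Big(\frac n3-\frac12+\frac1{6n}\Big). \tag{14}$$

For $\eta=1/5$, the right side of (13) exceeds that of (14) by $(n^2-12n-16)/(90n)$. This is positive for $n\ge14$, and the ratio of the two sides tends to $33/32$. For general $\eta$,
$$\frac{L_{\rm perm}-L_{\rm hom}}{\Delta}\le\frac2{n\eta}+\frac{2\eta}{1-2\eta}.$$
The right side tends to zero when $\eta\to0$ and $n\eta\to\infty$. This completes the proof.

With distinct demands, the schemes of [4], [5] are schemes for our model. Their achievable and converse linear programs therefore have different values on the clusters with $\eta=1/5$ and $n\ge14$.

## VII. Conclusion

We have extended the three-node description of [3] to any number of nodes in three ways. Heterogeneity is free exactly when $(K-1)M_1\ge M-N$. For $p\le K-2$, its price on the region (2) is exactly $\sum_ke_k^+/(p(p+1))$. Its price is within absolute constant factors of $\Psi$ whenever $M\le KN/2$. The permutation bound cannot give these lower bounds in general.

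We have not determined $L^*$ for all parameters. Two natural next steps are to find the full region on which (1) is tight, and to determine the order of the price when $M>KN/2$.
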